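\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[T1]{fontenc}

\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bs}{\boldsymbol}
\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\GA}{\mathcal{G}(\mathbf{A})}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\dl}{\boldsymbol{\delta}}
\newcommand{\lm}{\boldsymbol{\lambda}}
\newcommand{\lh}{\hat{\boldsymbol{\lambda}}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\kb}{\bar{\kappa}}


\begin{document}

\title{On the speed of iterative scaling in log-linear models without the overall effect}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized iterative scaling converges to the Poisson MLE in every general log-linear model. We determine how long this takes when the model is fixed and all counts lie between $\varepsilon N$ and $N$, for a small fixed $\varepsilon$. In the worst case over such tables, $N^{\min(\kappa,1)+o(1)}$ iterations are necessary and sufficient to come within a fixed tolerance of the maximal log-likelihood, where $\kappa$ is an explicit polyhedral invariant of the model. With the overall effect, $\kappa=0$ and $O(\log N)$ iterations suffice. Every 0-1 design matrix without the overall effect has $\kappa>0$, and one with four cells has $\kappa=1$. For a suitable starting point within a constant factor of the MLE, the lower bound extends to all sequences of proportional fitting, generalized scaling and improved scaling steps, even if the non-negative design matrix is changed at every step.
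\end{abstract}

\section{Introduction}

A general log-linear model for the intensities $\lm$ of a contingency table is specified by a design matrix $\A$ of non-negative integers, through the equation
\begin{equation}\label{model}
\log \lm = \A' \bs\beta .
\end{equation}
If $\A$ is a 0-1 matrix, the model is called relational \citep{KRD}. The model has the overall effect if the vector of ones belongs to the row space of $\A$. Hierarchical models have it, while the independence model of \citet{AS} does not.

When the overall effect is present, multiplying all counts by a constant multiplies the maximum likelihood estimate (MLE) by the same constant, so the size of the counts has little bearing on the computation. When it is absent, different fitted values may grow as different powers of the sample size, although the observed proportions stay the same. The present paper shows that this can make iterative scaling exponentially slower, and finds the exact exponent of the slowdown for every model.

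Generalized Iterative Scaling (GIS) was introduced by \citet{DR} for models with the overall effect. \citet{KK} proved that, once $\A$ is divided by its largest column sum, GIS converges to the Poisson MLE in every model (\ref{model}); see also \citet{Klimova}, and \citet{CSS} for related updates that need no slack feature. The other standard procedures are iterative proportional fitting (IPF), extended to relational models by \citet{KR}, and Improved Iterative Scaling (IIS) of \citet{DDL}. The theorem of Klimova and Kuhn gives no rate. Our question is whether it can be strengthened to give the speed that GIS has in the presence of the overall effect.

Several facts about the speed of scaling procedures are known. For fixed data, coordinate methods such as IPF converge linearly, at a rate depending on the data \citep{LT, ST}. Bounds of order $1/n$ on the residual of GIS follow from the theory of Bregman gradient methods \citep{BBT}. \citet{SRG} related slow local convergence of GIS to correlation between the features. For matrix scaling, sharp rates are known when the solution lies on the boundary \citep[see][and the references there]{Wang}. The closest work in mechanism concerns entropic penalties in linear programming \citep{CSM, Weed}, since Poisson fitting with counts of order $N$ is such a penalized program, with parameter $1/\log N$. These two papers study the solution, rather than the cost of reaching it by scaling. We know of no earlier lower bound that separates models with and without the overall effect.

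Section \ref{secBack} introduces an exponent $\kappa\ge 0$ of the model and gives an elementary example. Section \ref{secMain} contains the main result: for a fixed model, and in the worst case over tables whose counts are all of order $N$, GIS needs $N^{\min(\kappa,1)+o(1)}$ iterations to maximize the Poisson log-likelihood up to a fixed tolerance. The sufficient statistics of such tables stay far from the boundary on which the MLE ceases to exist. It follows that GIS fits all these tables in $O(\log N)$ iterations under a relational model if and only if the model has the overall effect. The lower bound is then extended, for an unfavorable starting point, to a class of procedures containing IPF and IIS. Finally, $\kappa$ is computed for several models, including the two design matrices used by \citet{KK}.

\section{Background and notation}\label{secBack}

Let $\mathcal I=\{1,\dots,I\}$ be the set of cells, and let $\A=(a_{ji})$ be a non-negative integer $J\times I$ matrix of rank $J$ without zero columns. Its row space is denoted by $\Ls\subseteq\mathbb R^I$, and the model is
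$$\GA=\{\dl\in\mathbb R^I_{>0}:\ \log\dl\in\Ls\}.$$
Logarithms, square roots and ratios of vectors are taken componentwise, and $\one_S$ is the indicator of $S\subseteq\mathcal I$. Dividing $\A$ by its largest column sum does not change the model. In all formulas this division is assumed to have been made, so the column sums are at most $1$.

For a table $\bs y\in\mathbb R^I_{>0}$, the Poisson log-likelihood is $\ell(\dl)=\bs y'\log\dl-\one'\dl$. The MLE $\lh$ exists and is the unique element of $\GA$ with $\A\lh=\A\bs y$. Thus $\bs w'\lh=\bs w'\bs y$ for all $\bs w\in\Ls$. Write $\bs b=\A\bs y$. The GIS sequence of \citet{KK} is
\begin{equation}\label{GIS}
\dl^{(0)}=\one,\qquad \bs m^{(n)}=\A\dl^{(n)},\qquad
\delta^{(n+1)}_i=\delta^{(n)}_i\prod_{j=1}^J\bigl(b_j/m^{(n)}_j\bigr)^{a_{ji}} .
\end{equation}
It stays in $\GA$ and depends on the data only through $\bs b$.

Two positive vectors will be compared using
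$$\D(\bs t,\bs u)=\sum_i\bigl(t_i\log(t_i/u_i)-t_i+u_i\bigr)
\qquad\mbox{and}\qquad d(\bs t,\bs u)=\|\log\bs t-\log\bs u\|_\infty .$$
For $\dl\in\GA$, one has $\ell(\lh)-\ell(\dl)=\D(\lh,\dl)$. Put $\psi(x)=e^x-1-x$, so that $\D(\bs t,\bs u)=\sum_i t_i\psi(\log(u_i/t_i))$. The identity $\psi(x)=(e^{x/2}-1)^2+2\psi(x/2)$ and the inequality $\log x\le x-1$ give
\begin{equation}\label{hell}
\|\sqrt{\bs t}-\sqrt{\bs u}\|_2^2\ \le\ \D(\bs t,\bs u)\ \le\ \sum_i (t_i-u_i)^2/u_i .
\end{equation}

A set of cells $S$ will be called \emph{spanning} if no non-zero vector in $\Ls$ vanishes on $S$, that is, if the columns indexed by $S$ have rank $J$. It will be called \emph{blocking} if no non-zero non-negative vector in $\Ls$ vanishes on $S$. Suppose that $\lm,\dl\in\GA$ and that $\lambda_i\ge\mu$ on a spanning set $S$. Since $\psi(x)\ge\min(|x|,x^2)/3$, and $\max_{i\in S}|x_i|$ is a norm on $\Ls$,
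\begin{equation}\label{growth}
\D(\lm,\dl)\ \ge\ c\,\mu\,\min\{d(\lm,\dl),\,d(\lm,\dl)^2\},
\end{equation}
where $c>0$ depends only on the model.

Consider the polyhedron
$$Q=\{\bs z\in\Ls:\ z_i\le1 \mbox{ for all } i\in\mathcal I\}.$$
Its faces are the sets $Q_S=\{\bs z\in Q:\ z_i=1 \mbox{ for } i\in S\}$. The recession cone of a non-empty face $Q_S$ consists of the non-positive vectors of $\Ls$ vanishing on $S$, so this face is bounded if and only if $S$ is blocking. Let $\mathcal B$ be the union of the bounded faces. Because $Q$ contains $\bs 0$ and contains no line, it has a vertex, and $\mathcal B$ is a non-empty compact set. Define
\begin{equation}\label{kappa}
\kappa(\bs z)=\min_{S\ \mathrm{spanning}}\ \max_{i\in S}\,(1-z_i),\qquad
\kappa=\max_{\bs z\in\mathcal B}\kappa(\bs z),\qquad \kb=\min(\kappa,1).
\end{equation}
The function $\kappa(\bs z)$ is continuous, and its zeros in $Q$ are exactly the vertices. The exponent $\kappa$ depends only on $\Ls$, so it is the same for all design matrices of the model.

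The meaning of (\ref{kappa}) is as follows. If all counts are of order $N$, the fitted values turn out to be of order $N^{z_i}$ for some $\bs z\in\mathcal B$. The information in the least well determined direction is then of order $N^{1-\kappa(\bs z)}$, whereas GIS chooses its step as if it were of order $N$. In the next example the effect can be seen directly.

\begin{example}\label{exFour}
The relational model $\lambda_4=\lambda_1\lambda_2\lambda_3$ is generated, before normalization, by
$$\A=\begin{pmatrix}1&0&0&1\\0&1&0&1\\0&0&1&1\end{pmatrix}.$$
For $\bs y=(k+2,\,k+1,\,2k,\,k)'$, the MLE is $\lh=(2,\,1,\,k,\,2k)'$. By (\ref{GIS}), the ratio $\rho_n=\delta_1^{(n)}/\delta_2^{(n)}$ satisfies $\rho_0=1$ and
$$\rho_{n+1}=\rho_n\left[\frac{2k+2}{2k+1}\cdot\frac{\delta_2^{(n)}+\delta_4^{(n)}}{\delta_1^{(n)}+\delta_4^{(n)}}\right]^{1/3}.$$
If $\rho_n\ge1$, the second fraction lies between $1/\rho_n$ and $1$. By induction, $1\le\rho_n\le\exp\{n/(6k+3)\}$. Hence the ratio stays below $1.4$ during the first $2k$ iterations, while its limit is $2$. \qed
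\end{example}

\section{The number of iterations needed for the MLE computation}\label{secMain}

Fix $\varepsilon\in(0,1)$ and a tolerance $\eta>0$. Two measures of the cost of (\ref{GIS}) will be used:
\begin{align*}
T_{\mathrm{lik}}(N)&=\min\{n:\ \ell(\lh)-\ell(\dl^{(n)})\le\eta\ \mbox{ for all integer tables }\bs y\in[\varepsilon N,N]^I\},\\
T_{\mathrm{fit}}(N)&=\min\{n:\ d(\lh,\dl^{(n)})\le\eta\ \mbox{ for all real tables }\bs y\in[\varepsilon N,N]^I\}.
\end{align*}
The first is the number of iterations needed to obtain the deviance up to $2\eta$. The second refers to the relative error of the fitted values and, like the convergence theorem of \citet{KK}, allows non-integer input.

\begin{theorem}\label{thMain}
For every model $\GA$ there is an $\varepsilon_0\in(0,1)$ such that, for all fixed $\varepsilon\le\varepsilon_0$ and $\eta>0$, as $N\to\infty$,
$$\mbox{(i)}\quad T_{\mathrm{lik}}(N)=N^{\kb+o(1)},\qquad\qquad \mbox{(ii)}\quad T_{\mathrm{fit}}(N)=N^{\kappa+o(1)}.$$
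The upper bounds hold for every $\varepsilon\in(0,1)$, in the form $O(N^{\kb}\log^2N)$ and $O(N^{\kappa}\log^2N)$, respectively. If $\kappa=0$, both quantities are $O(\log N)$.
\end{theorem}

Five lemmas precede the proof. Throughout, $N$ is sufficiently large, and $c$, $C$ denote positive constants that depend only on $\A$, $\varepsilon$ and $\eta$, and may change from line to line.

The first lemma locates the MLE. It is a version, uniform in the data, of the exponential penalty asymptotics of \citet{CSM}. The proof uses the theorem of \citet{Hoffman}: for a consistent finite system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times the largest violation of a constraint at that point.

\begin{lemma}\label{lemMLE}
For every $\bs y\in[\varepsilon N,N]^I$ there is a $\bs z\in\mathcal B$ with $\|\log\lh-\bs z\log N\|_\infty\le C$. In particular, $\hat\lambda_i\le CN$ for all $i$, $\|\log\lh\|_\infty\le C\log N$, and $\hat\lambda_i\ge cN^{1-\kappa}$ on some spanning set.
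\end{lemma}

\begin{proof}
Since $\A\lh=\A\bs y$ and $\A$ has no zero columns, $\hat\lambda_i\le CN$ for all $i$. Let $S=\{i:\hat\lambda_i\ge\varepsilon N\}$. If a non-zero non-negative $\bs w\in\Ls$ vanished on $S$, then $\bs w'\lh<\varepsilon N\bs w'\one\le\bs w'\bs y$, which is impossible. So $S$ is blocking.

The vector $\log\lh/\log N\in\Ls$ violates the constraints defining $Q_S$ by at most $C/\log N$. For an inconsistent linear system, the largest violation is bounded away from zero, because minimizing it is a linear program. There are finitely many sets $S$, so $Q_S\ne\emptyset$ for large $N$. By Hoffman's theorem, $\log\lh/\log N$ is within $C/\log N$ of a point $\bs z\in Q_S\subseteq\mathcal B$. The remaining claims follow from the compactness of $\mathcal B$ and from (\ref{kappa}).
\end{proof}

Write
$$g_n=\D(\lh,\dl^{(n)}),\qquad h_n=\D(\bs m^{(n)},\bs b),\qquad d_n=d(\lh,\dl^{(n)}).$$
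Both inequalities in the next lemma are known. The first is Lemma 3.3 of \citet{KK}, and the second is of the type used by \citet{Byrne} and \citet{BBT}. Short proofs are included for completeness.

\begin{lemma}\label{lemStep}
For all $n\ge0$,
$$g_n-g_{n+1}\ge\D(\bs b,\bs m^{(n)}),\qquad
h_n-h_{n+1}\ge\bigl\|\sqrt{\bs m^{(n+1)}}-\sqrt{\bs m^{(n)}}\bigr\|_2^2 .$$
\end{lemma}

\begin{proof}
Drop the index $n$, mark the next iterate by a tilde, and put $\bs r=\log(\bs b/\bs m)$, so that $\log\tilde{\dl}-\log\dl=\A'\bs r$. The column sums are at most $1$, so by convexity of the exponential,
$$\ell(\tilde{\dl})-\ell(\dl)=\bs b'\bs r-\sum_i\delta_i\bigl(e^{\sum_ja_{ji}r_j}-1\bigr)\ge\bs b'\bs r-\sum_jm_j(e^{r_j}-1)=\D(\bs b,\bs m).$$
Next, by direct calculation,
$$\D(\bs m,\bs b)-\D(\tilde{\bs m},\bs b)=(\tilde{\bs m}-\bs m)'\bs r-\D(\tilde{\bs m},\bs m)=\D(\dl,\tilde{\dl})+\D(\tilde{\dl},\dl)-\D(\tilde{\bs m},\bs m).$$
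The function $t\log(t/u)-t+u$ is non-negative, convex and homogeneous of degree one. Therefore $\D(\A\bs t,\A\bs u)\le\D(\bs t,\bs u)$ for all positive $\bs t,\bs u$. The right-hand side above is thus at least $\D(\bs m,\tilde{\bs m})$, and (\ref{hell}) completes the proof.
\end{proof}

\begin{lemma}\label{lemRate}
Let $\bs y\in[\varepsilon N,N]^I$. Then $g_0\le CN\log N$, and $m_j^{(n)}\le CN$, $d_n\le C\log N$ for all $j$ and $n$. Moreover,
\begin{gather}
g_n-g_{n+1}\ge c\,\frac{g_n^2}{Nd_n^2}\quad\mbox{if } d_n>0,\qquad\quad g_n\le\frac{CN\log^2N}{n}\quad\mbox{if } n\ge1,\label{rec}\\
\sum_{n=0}^\infty\bigl\|\sqrt{\bs m^{(n+1)}}-\sqrt{\bs m^{(n)}}\bigr\|_2\le C\sqrt{N\log N}.\label{length}
\end{gather}
\end{lemma}

\begin{proof}
The only properties of the starting point to be used are
\begin{equation}\label{start}
\dl^{(0)}\in\GA,\qquad \|\dl^{(0)}\|_\infty\le N,\qquad \|\log\dl^{(0)}\|_\infty\le C\log N .
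\end{equation}
Together with Lemma \ref{lemMLE}, they give $g_0\le CN\log N$. Note that $cN\le b_j\le CN$. By Lemma \ref{lemStep} and (\ref{hell}),
$$\|\sqrt{\bs m^{(n)}}-\sqrt{\bs b}\|_2^2\le h_n\le h_0\le CN .$$
Hence $m_j^{(n)}\le CN$, and so $\delta_i^{(n)}\le CN$. The sum $\bs y'\log\dl^{(n)}$ is at least $\ell(\dl^{(n)})\ge\ell(\dl^{(0)})\ge-CN\log N$, and each of its terms is at most $CN\log N$. Since $y_i\ge\varepsilon N$, it follows that $\log\delta_i^{(n)}\ge-C\log N$. Thus $d_n\le C\log N$.

By Lemma \ref{lemStep}, (\ref{hell}) and the bounds on $\bs b$ and $\bs m^{(n)}$,
\begin{equation}\label{resid}
g_n-g_{n+1}\ge c\,\|\bs b-\bs m^{(n)}\|_2^2/N,\qquad h_n\le C\,\|\bs b-\bs m^{(n)}\|_2^2/N .
\end{equation}
Write $\log\lh-\log\dl^{(n)}=\A'\bs u$. As $\A$ has rank $J$, $\|\bs u\|_2\le Cd_n$, and
$$g_n\le g_n+\D(\dl^{(n)},\lh)=(\lh-\dl^{(n)})'\A'\bs u\le Cd_n\|\bs b-\bs m^{(n)}\|_2 .$$
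With (\ref{resid}), this is the first inequality in (\ref{rec}). It implies $1/g_{n+1}\ge1/g_n+c/(N\log^2N)$ as long as $g_{n+1}>0$, which gives the second.

The sequence $h_n$ is non-increasing, so (\ref{resid}) yields $nh_{2n}\le\sum_{l=n}^{2n-1}h_l\le Cg_n$. Therefore $h_n\le CN\min(1,n^{-2}\log^2N)$ for $n=1,2,4,\dots$. For these $n$, by Lemma \ref{lemStep} and the Cauchy-Schwarz inequality,
$$\sum_{l=n}^{2n-1}\bigl\|\sqrt{\bs m^{(l+1)}}-\sqrt{\bs m^{(l)}}\bigr\|_2\le\sqrt{nh_n}\le C\sqrt N\,\min\Bigl(\sqrt n,\ \frac{\log N}{\sqrt n}\Bigr).$$
Summing over the powers of two gives two geometric series, each at most $C\sqrt{N\log N}$. The term with $l=0$ is at most $\sqrt{h_0}$, and (\ref{length}) follows.
\end{proof}

The key to the lower bound is that GIS reacts slowly to a change in the data. Stability bounds that grow linearly in $n$ are known for gradient descent \citep{HRS}, and \citet{CJY} used them to obtain lower bounds on convergence. That argument relies on each step being non-expansive in one fixed norm. For GIS the appropriate norm changes from step to step, and these changes have to be controlled. This is done in the Appendix.

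\begin{lemma}\label{lemStab}
Let $\dl^{(n)}$ and $\tilde{\dl}^{(n)}$ be the sequences (\ref{GIS}) for the tables $\bs y,\tilde{\bs y}\in[\varepsilon N,N]^I$. Then, for all $n$,
$$d(\dl^{(n)},\tilde{\dl}^{(n)})\le n\,N^{-1+C/\log\log N}\,\|\bs y-\tilde{\bs y}\|_\infty .$$
\end{lemma}

The last lemma provides two nearby tables whose MLEs are far apart.

\begin{lemma}\label{lemPair}
Let $\kappa>0$. There are a blocking set $S$ and a vector $\bs q>\bs 0$ with $\A\bs q=\A\one_S$, both depending only on the model, for which the following holds. Put
$$M=\frac{N}{2+\max_iq_i},\qquad\varepsilon_0=\frac{\min_iq_i}{2+\max_iq_i}.$$
Fix $t>0$. For all large $N$ and every $k\in[\kb/2,\kappa]$ there are $\lm^+,\lm^-\in\GA$ such that, with $\mu=M^{1-k}$:
\begin{enumerate}
\item[(a)] $d(\lm^+,\lm^-)=2t$, and $\lambda_i^\pm\le e^t\mu$ in every cell where $\lambda_i^+\ne\lambda_i^-$;
\item[(b)] $\lambda_i^\pm\ge e^{-t}\mu$ on a spanning set;
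\item[(c)] $\lambda_i^\pm\le M$ for all $i$, with equality for $i\in S$;
\item[(d)] the tables $\bs y^\pm=\lm^\pm+M(\bs q-\one_S)$ have the MLEs $\lm^\pm$, and both $\bs y^\pm$ and the rounded tables $\lceil\bs y^\pm\rceil$ lie in $[\varepsilon_0N,N]^I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q_S$ be a bounded face on which the maximum in (\ref{kappa}) is attained. Then $S$ is blocking. If $\A\one_S$ were on the boundary of the cone generated by the columns of $\A$, a supporting hyperplane would give a non-zero $\bs w=\A'\bs u\ge\bs0$ with $\bs w'\one_S=0$. So $\A\one_S$ is in the interior of this cone, which is $\{\A\bs q:\bs q>\bs0\}$. This defines $\bs q$.

The face $Q_S$ is convex and contains a vertex, so it contains a point $\bs z$ with $\kappa(\bs z)=k$. The set $\{i:1-z_i\le k\}$ is spanning. The set $\{i:1-z_i<k\}$ contains $S$ and is not spanning, so some $\bs v\in\Ls$ with $\|\bs v\|_\infty=t$ vanishes on it. Take $\lambda_i^\pm=M^{z_i}e^{\pm v_i}$. Then (a) and (b) hold, and (c) holds because $e^t\mu\le M$ for large $N$. Finally, $\A\bs y^\pm=\A\lm^\pm$, and (c) gives $Mq_i\le y_i^\pm\le M(1+q_i)$, which proves (d).
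\end{proof}

\begin{proof}[Proof of Theorem \ref{thMain}]
\emph{Upper bounds.} By (\ref{rec}), $T_{\mathrm{lik}}(N)\le CN\log^2N$. By Lemma \ref{lemMLE}, (\ref{growth}) and $d_n\le C\log N$,
\begin{equation}\label{gd}
g_n\ge cN^{1-\kappa}\min(d_n,d_n^2)\ge cN^{1-\kappa}d_n^2/\log N .
\end{equation}
Substituting this in (\ref{rec}) gives $g_{n+1}\le(1-cN^{-\kappa}/\log N)\,g_n$. Since $g_0\le CN\log N$, after $CN^\kappa\log^2N$ iterations one has $g_n\le\eta$ and, by (\ref{gd}), $d_n\le\eta$.

Let $\kappa=0$, and combine (\ref{rec}) with the first inequality in (\ref{gd}). An iteration with $d_n\ge1$ decreases $g_n$ by at least $cN$, so there are at most $C\log N$ such iterations. Every other iteration has $g_{n+1}\le(1-c)g_n$. Hence both costs are $O(\log N)$. They are at least $1$, because some $\hat\lambda_i\ge\varepsilon N$. This settles the case $\kappa=0$, with any $\varepsilon_0$. From now on, $\kappa>0$ and $\varepsilon_0$ is as in Lemma \ref{lemPair}.

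\emph{Lower bound in (ii).} Apply Lemma \ref{lemPair} with $k=\kappa$ and $t=\eta+1$, and let $n=T_{\mathrm{fit}}(N)$. The $n$th iterates for $\bs y^+$ and $\bs y^-$ are within $\eta$ of $\lm^+$ and $\lm^-$, so their distance is at least $2$. On the other hand, $\|\bs y^+-\bs y^-\|_\infty\le CN^{1-\kappa}$ by (a). Lemma \ref{lemStab} gives $2\le nN^{-\kappa+o(1)}$.

\emph{Lower bound in (i).} Apply Lemma \ref{lemPair} with $t=1$ and $k=\min(\kappa,\,1-\log K/\log M)$, where the constant $K\ge1$ is chosen below. Then
$$\mu=\max(M^{1-\kappa},K).$$
Let $\ell^\pm$ be the log-likelihood of the integer table $\lceil\bs y^\pm\rceil$. For $\dl\in\GA$, since $\A\bs y^\pm=\A\lm^\pm$,
\begin{equation}\label{round}
\ell^\pm(\lm^\pm)-\ell^\pm(\dl)=\D(\lm^\pm,\dl)+(\lceil\bs y^\pm\rceil-\bs y^\pm)'(\log\lm^\pm-\log\dl).
\end{equation}
The last term is at most $I\,d(\lm^\pm,\dl)$ in absolute value. If $d(\lm^\pm,\dl)\ge1/2$, then by (b) and (\ref{growth}) the right-hand side is at least $(c\mu-I)\,d(\lm^\pm,\dl)$, where $c$ does not depend on $K$. Choose $K$ so that $cK-I>2\eta$. Then
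\begin{equation}\label{close}
\max_{\GA}\ell^\pm-\ell^\pm(\dl)\le\eta\quad\Longrightarrow\quad d(\lm^\pm,\dl)<1/2 .
\end{equation}
For $n=T_{\mathrm{lik}}(N)$, the $n$th iterates for the two integer tables are therefore at distance at least $1$. The tables differ by at most $e\mu+1\le CN^{1-\kb}$ in each cell. Lemma \ref{lemStab} gives $1\le nN^{-\kb+o(1)}$.
\end{proof}

The models on which GIS keeps its logarithmic cost can now be identified.

\begin{corollary}\label{corRel}
Let $P$ be the convex hull of the origin and the columns of $\A$. Then $\kappa=0$ if and only if the non-zero vertices of $P$ lie in a hyperplane that misses the origin. In particular, every model with the overall effect has $\kappa=0$, and a relational model has $\kappa=0$ only if it has the overall effect.
\end{corollary}

\begin{proof}
One has $\kappa=0$ exactly when $\mathcal B$ consists of vertices. Any two vertices of a polyhedron are joined by a path of bounded edges, so this means that $Q$ has a single vertex. The vertices $\A'\bs u$ of $Q$ correspond to the facets $\{\bs a\in P:\bs u'\bs a=1\}$ of $P$ that miss the origin. Every non-zero vertex of $P$ lies on such a facet, and every such facet is the convex hull of non-zero vertices. So there is only one such facet if and only if all non-zero vertices lie in one hyperplane $\bs u'\bs a=1$.

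The overall effect is present exactly when all columns lie in such a hyperplane. For a relational model, the origin and the columns are vertices of a cube, so every column is a vertex of $P$.
\end{proof}

For large $N$, a table in $[\varepsilon N,N]^I$ is fitted poorly by a model without the overall effect. The slow convergence is not caused by this lack of fit, because data generated by the model can have the same sufficient statistics.

\begin{corollary}\label{corRandom}
Let $0<a<\kb$ and $n=\lfloor N^a\rfloor$. There are intensities $\lm=\lm(N)\in\GA$ with $cN\le\one'\lm\le CN$ such that, for data $\bs Y\sim Pois(\lm)$ and $N\to\infty$, the MLE exists with probability tending to one and $d(\lh,\lm)\to0$ in probability, whereas $d(\dl^{(n)},\lm)\ge1/2$ with probability at least $1/2-o(1)$.
\end{corollary}

\begin{proof}
Apply Lemma \ref{lemPair} with $t=1$ and a fixed $k$ such that $\max(a,\kb/2)<k<\kb$. Then $\mu$ grows as a positive power of $N$. Couple $\bs Y^\pm\sim Pois(\lm^\pm)$ so that they agree in the cells where $\lambda_i^+=\lambda_i^-$. By Chebyshev's inequality, with probability tending to one,
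$$|Y_i^\pm-\lambda_i^\pm|\le(\lambda_i^\pm)^{1/2}\log N\quad\mbox{for all } i .$$
Assume this event. The tables $\bs Y^\pm+M(\bs q-\one_S)$ have the same sufficient statistics as $\bs Y^\pm$, lie in $[\varepsilon_0N/2,N]^I$, and differ by at most $C\mu$ in each cell. So the MLEs exist and, by Lemma \ref{lemStab}, the two $n$th iterates are at distance at most $N^{a-k+o(1)}\to0$. Since $d(\lm^+,\lm^-)=2$, at least one of them is at distance $1/2$ or more from its true intensity. Let $\lm$ be the one of $\lm^\pm$ for which this is more probable.

To prove consistency, fix $\tau\in(0,1)$. Let $\dl\in\GA$ with $d(\dl,\lm)=\tau$, and put $\bs x=\log(\dl/\lm)$ and $V=(\sum_i\lambda_ix_i^2)^{1/2}$. By (b), $V^2\ge c\mu\tau^2$. Hence, for large $N$,
$$\ell(\lm)-\ell(\dl)=\sum_i\lambda_i\psi(x_i)-(\bs Y-\lm)'\bs x\ge V^2/3-\sqrt I\,V\log N>0 .$$
The log-likelihood is concave in $\bs x$, so $d(\lh,\lm)<\tau$.
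\end{proof}

One may hope to avoid the slowdown by another scaling procedure or by another design matrix. To address both, let $\mathbf W=(w_{ji})$ be any non-negative matrix whose rows $W_j$ are non-zero elements of $\Ls$, and let $s_i$ be positive numbers with $s_i\ge\sum_jw_{ji}$. A \emph{scaling step} replaces $\dl$ by $\tilde{\dl}$, where
\begin{equation}\label{scal}
\tilde\delta_i=\delta_i\exp\Bigl(\sum_jw_{ji}\tau_j\Bigr),\qquad\mbox{and $\tau_j$ solves}\quad\sum_iw_{ji}\delta_ie^{s_i\tau_j}=W_j\bs y .
\end{equation}
The choice $\mathbf W=\A$, $s_i=1$ gives GIS. A single 0-1 row with $s_i=1$ gives a step of IPF. Taking $\mathbf W=\A$ and $s_i$ equal to the column sums gives the IIS update for intensities. In the next theorem, $\mathbf W$ and $\bs s$ may be chosen anew at every step, with full knowledge of the data and of the MLE.

\begin{theorem}\label{thAll}
Let $\kappa>0$, $\varepsilon\le\varepsilon_0$ and $\eta>0$. For all large $N$ there are an integer table $\bs y\in[\varepsilon N,N]^I$ and a starting point $\dl^{(0)}\in\GA$, with $d(\dl^{(0)},\lh)\le5/2$, from which at least $cN^{\kb}$ scaling steps are needed to reach any $\dl$ with $\ell(\lh)-\ell(\dl)\le\eta$.
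\end{theorem}

\begin{proof}
Take $S$, $M$, $\lm^\pm$ and $\mu\le CN^{1-\kb}$ as in the proof of the lower bound in Theorem \ref{thMain}(i). Let $\bs y=\lceil\bs y^-\rceil$ and $\dl^{(0)}=\lm^+$. By (\ref{close}), $d(\lm^-,\lh)<1/2$, so $d(\dl^{(0)},\lh)\le5/2$. Applying (\ref{round}) to $\lh$ and to $\lm^+$, and using (a),
$$\ell(\lh)-\ell(\dl^{(0)})\le I/2+\D(\lm^-,\lm^+)+2I\le C\mu .$$

Let $\Gamma=\ell(\tilde{\dl})-\ell(\dl)$ be the gain of a step (\ref{scal}), and put $\chi(u)=ue^u-e^u+1\ge0$. By convexity of the exponential and the equation for $\tau_j$,
\begin{equation}\label{gain}
\Gamma\ge\sum_j\tau_jW_j\bs y-\sum_{i,j}\frac{w_{ji}}{s_i}\,\delta_i\,(e^{s_i\tau_j}-1)=\sum_{i,j}\frac{w_{ji}}{s_i}\,\delta_i\,\chi(s_i\tau_j)\ge0 .
\end{equation}
Thus every $\dl$ reachable from $\dl^{(0)}$ has $\D(\lh,\dl)\le C\mu$. By (\ref{hell}), $\|\dl-\lh\|_\infty\le C\sqrt{\mu N}=o(N)$. For $i\in S$, one has $\hat\lambda_i\ge e^{-1/2}M$, and so $\delta_i\ge M/2$.

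Because $S$ is blocking, compactness shows that $\max_{i\in S}w_i\ge c\|\bs w\|_1$ for all non-negative $\bs w\in\Ls$. For each row $j$, choose $i(j)\in S$ with $w_{j,i(j)}\ge c\|W_j\|_1$, and put
$$u_j=s_{i(j)}\tau_j,\qquad\omega_j=w_{j,i(j)}/s_{i(j)} .$$
Then $\sum_j\omega_j\le I$. If $\tau_j<0$, all terms of the following sum are non-negative, and
$$c\|W_j\|_1\frac M2\,(1-e^{u_j})\le\sum_iw_{ji}\delta_i(1-e^{s_i\tau_j})=W_j(\dl-\lh)\le C\|W_j\|_1\sqrt{\mu N}.$$
Hence, for large $N$, $u_j\ge-1$ for all $j$. Since $\chi(u)\ge u^2/(2e)$ for $u\ge-1$, (\ref{gain}) gives $\Gamma\ge cN\sum_j\omega_ju_j^2$. By the Cauchy-Schwarz inequality,
$$d(\tilde{\dl},\dl)\le\sum_j\|W_j\|_1|\tau_j|\le C\sum_j\omega_j|u_j|\le C\sqrt{\Gamma/N}.$$
The constants do not depend on $\mathbf W$ or $\bs s$. The gains of $n$ steps add up to at most $C\mu$, so these steps cover a distance of at most $C\sqrt{n\mu/N}$. By (\ref{close}), a distance of at least $3/2$ has to be covered. Therefore $n\ge cN/\mu\ge cN^{\kb}$.
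\end{proof}

The starting point in this proof satisfies (\ref{start}), so GIS reaches the tolerance from it in $O(N^{\kb}\log^2N)$ iterations. On these instances, no scaling procedure improves on GIS by more than a factor of order $\log^2N$. The exponent is computed for some specific models next.

\begin{example}
Both design matrices used by \citet{KK} have $\kappa=1/4$ when they are taken as models for intensities. For
$$\A=\begin{pmatrix}3&2&1&0\\0&1&1&1\end{pmatrix},$$
the set $\mathcal B$ is the segment $\bs z=(3x,\,1,\,1-x,\,1-2x)'$, $0\le x\le1/3$, and $\kappa(\bs z)=\min(x,1-3x)$. For
$$\A=\begin{pmatrix}1&0&3&2\\1&3&0&2\end{pmatrix},$$
it is the segment $\bs z=(1/2,\,1-x,\,1/2+x,\,1)'$, $0\le x\le1/2$, and $\kappa(\bs z)=\min(x,1/2-x)$. In both cases, $T_{\mathrm{lik}}(N)=N^{1/4+o(1)}$. \qed
\end{example}

\begin{example}
In the independence model of \citet{AS} for $J\ge2$ features, the cells are the non-empty sets $U\subseteq\{1,\dots,J\}$, and $\lambda_U=\prod_{j\in U}\theta_j$. Write $z_U=\sum_{j\in U}u_j$. The polytope $P$ is a cube, so the vertices of $Q$ are given by the unit vectors $\bs u$. Their convex hull is the face on which $\sum_ju_j=1$, and hence it equals $\mathcal B$. On this face, $1-z_U=\sum_{j\notin U}u_j$.

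Suppose that $u_1\ge\dots\ge u_J$. The full set and the complements of $\{2\},\dots,\{J\}$ form a spanning set of cells. The cells with $1-z_U<u_2$ all contain both $1$ and $2$, so they do not form one. Thus $\kappa(\bs z)=u_2$ and $\kappa=1/2$. For any fixed number of features, $T_{\mathrm{lik}}(N)=N^{1/2+o(1)}$. \qed
\end{example}

\begin{example}
Consider the relational model $\lambda_{J+1}=\lambda_1\cdots\lambda_J$, with $J\ge2$. A blocking set contains either the last cell or all the others, and in the second case the face is empty. So $\mathcal B$ is the face $z_{J+1}=1$, on which $\sum_{j\le J}(1-z_j)=J-1$. Any $J$ cells are spanning, so $\kappa(\bs z)$ is the second largest of the numbers $1-z_j$, and $\kappa=(J-1)/2$. The model in Example \ref{exFour} thus has $\kappa=1$, and the exponent of $T_{\mathrm{fit}}$ is unbounded over relational models.

Similarly, for integers $0<r<s$, take the three columns $(2(s-r),0)'$, $(0,2(s-r))'$ and $(s,s)'$. Then $\mathcal B$ is the face $z_3=1$, on which $(1-z_1)+(1-z_2)=2r/s$, and $\kappa=r/s$. Hence every rational number in $[0,1]$ is the exponent of $T_{\mathrm{lik}}$ for some model. \qed
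\end{example}

\section{Conclusion}

GIS converges without the overall effect, but in general it does not keep its speed. For a fixed model and Poisson counts of order $N$, the worst-case number of iterations needed to obtain the deviance up to a constant is $N^{\min(\kappa,1)+o(1)}$. The logarithmic cost available under the overall effect carries over exactly to the models described in Corollary \ref{corRel}, and these include no relational model without the overall effect. Changing the design matrix does not change the exponent.

The lower bounds are worst-case statements. Suppose that $\bs y=N\bs p$ for a fixed $\bs p>\bs 0$, and that $\A\bs p$ is not in the span of fewer than $J$ columns. Then every limit point of $\lh/N$ has spanning support, and the argument given for $\kappa=0$ yields $O(\log N)$ iterations. Slow convergence therefore occurs for proportions near finitely many hyperplanes, for instance where two sufficient statistics nearly coincide, as in Example \ref{exFour}.

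The results do not cover multinomial sampling, where the data are normalized before fitting, or methods outside the class (\ref{scal}), such as Newton-Raphson. For IPF and IIS, the lower bound has been proved from an unfavorable starting point only. Whether it also holds from $\dl^{(0)}=\one$ remains open, as does the exact form of the factor $N^{o(1)}$ in Theorem \ref{thMain}.

\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{lemStab}}

\begin{proof}
Write $\log\dl^{(n)}=\A'\bs\beta^{(n)}$. Then (\ref{GIS}) becomes
$$\bs\beta^{(0)}=\bs0,\qquad\bs\beta^{(n+1)}=\bs\beta^{(n)}+\log\bs b-\log\bs m^{(n)} .$$
Let the table move along the segment $\bs y+x(\tilde{\bs y}-\bs y)$, $0\le x\le1$, which lies in $[\varepsilon N,N]^I$. All estimates below are uniform in $x$. The derivative $\bs\xi^{(n)}$ of $\bs\beta^{(n)}$ with respect to $x$ satisfies
\begin{equation}\label{deriv}
\bs\xi^{(0)}=\bs0,\qquad\bs\xi^{(n+1)}=\mathbf R_n\bs\xi^{(n)}+\bs\zeta .
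\end{equation}
Here $\bs\zeta=\A(\tilde{\bs y}-\bs y)/\bs b$, so that $\|\bs\zeta\|_\infty\le\|\tilde{\bs y}-\bs y\|_\infty/(\varepsilon N)$, and
$$\mathbf R_n=\mathrm{Id}-\mathbf H_n,\qquad\mathbf H_n=\mathrm{diag}(\bs m^{(n)})^{-1}\A\,\mathrm{diag}(\dl^{(n)})\,\A' .$$

The matrix $\mathbf H_n$ is self-adjoint for the inner product with weights $m_j^{(n)}$. Its eigenvalues lie in $[0,1]$, because the Cauchy-Schwarz inequality gives
$$\sum_i\delta_i^{(n)}\Bigl(\sum_ja_{ji}\xi_j\Bigr)^2\le\sum_i\delta_i^{(n)}\sum_ja_{ji}\xi_j^2=\sum_jm_j^{(n)}\xi_j^2 .$$
Also, $\mathbf H_n$ is non-negative with row sums at most $1$. Therefore, for every $\bs\xi\in\mathbb R^J$,
\begin{equation}\label{contr}
\sum_jm_j^{(n)}(\mathbf R_n\bs\xi)_j^2\le\sum_jm_j^{(n)}\xi_j^2,\qquad\|\mathbf R_n\bs\xi\|_\infty\le2\|\bs\xi\|_\infty .
\end{equation}

Put $L=N/\sqrt{\log N}$ and define the norms
$$\|\bs\xi\|_{(n)}^2=\sum_j\max(m_j^{(n)},L)\,\xi_j^2 .$$
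By Lemma \ref{lemRate},
\begin{equation}\label{equiv}
\sqrt L\,\|\bs\xi\|_\infty\le\|\bs\xi\|_{(n)}\le C\sqrt N\,\|\bs\xi\|_\infty .
\end{equation}

Call the index $n$ exceptional if $m_j^{(n)}<L$ for some $j$. If $n$ is not exceptional, (\ref{contr}) gives $\|\mathbf R_n\bs\xi\|_{(n)}\le\|\bs\xi\|_{(n)}$. If it is, the two parts of (\ref{contr}) give
$$\|\mathbf R_n\bs\xi\|_{(n)}^2\le\sum_jm_j^{(n)}\xi_j^2+4JL\|\bs\xi\|_\infty^2\le(1+4J)\,\|\bs\xi\|_{(n)}^2 .$$
At an exceptional index, by Lemma \ref{lemStep},
$$g_n-g_{n+1}\ge b_j\bigl(\log(b_j/L)-1\bigr)\ge cN\log\log N .$$
Since $g_0\le CN\log N$, there are at most $C\log N/\log\log N$ exceptional indices.

Consecutive norms are related by
$$\|\bs\xi\|_{(n+1)}\le\Bigl(1+L^{-1/2}\bigl\|\sqrt{\bs m^{(n+1)}}-\sqrt{\bs m^{(n)}}\bigr\|_2\Bigr)\|\bs\xi\|_{(n)} .$$
By (\ref{length}), the product of these factors over all $n$ is at most $\exp\{C(\log N)^{3/4}\}$. Combining the last bounds with (\ref{equiv}), for all $l<n$,
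\begin{align*}
\|\mathbf R_{n-1}\cdots\mathbf R_l\,\bs\xi\|_\infty
&\le C(\log N)^{1/4}\,(1+4J)^{C\log N/\log\log N}\,e^{C(\log N)^{3/4}}\,\|\bs\xi\|_\infty\\
&\le N^{C/\log\log N}\,\|\bs\xi\|_\infty .
\end{align*}
By (\ref{deriv}), $\bs\xi^{(n)}=\sum_{l=1}^n\mathbf R_{n-1}\cdots\mathbf R_l\,\bs\zeta$, where the product is empty for $l=n$. Hence
$$\|\A'\bs\xi^{(n)}\|_\infty\le\|\bs\xi^{(n)}\|_\infty\le n\,N^{-1+C/\log\log N}\,\|\tilde{\bs y}-\bs y\|_\infty .$$
Integration over $x\in[0,1]$ completes the proof.
\end{proof}

\end{document}
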